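\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\rd}{\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\nabla^2{:}}

\title[Forward Euler can converge to anything]{Forward-Euler time-discretization for Wasserstein gradient flows can converge to anything}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Forward Euler for the Wasserstein gradient flow of the KL divergence is known to fail when an iterate loses regularity. We show that it can be arbitrarily wrong when no regularity is lost. Fix any smooth target on the torus, in any dimension, and a generic smooth initial density. Then every continuous curve of probability measures starting at that density is followed, to any accuracy and for all time, by the iterates for a suitable sequence of arbitrarily small step sizes. All iterates are smooth and positive, and all pushforward maps are optimal diffeomorphisms. We also locate the threshold. The scheme converges to the gradient flow if the step size times the Lipschitz constant of the velocity tends to zero, and no fixed bound on this product is enough.
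\end{abstract}

\maketitle

\noindent\textbf{Keywords.} optimal transport, Wasserstein gradient descent, numerical PDEs, $h$-principle

\section{Introduction}

A common way to sample a density $\rho_*=e^{-U}$ is to solve an optimization problem over probability measures:
\[
\min_\rho F[\rho]\,,\qquad F[\rho]=\KL(\rho\vert\rho_*)\,.
\]
Steepest descent for $F$ in the Wasserstein metric $W_2$ is the Fokker--Planck equation~\cite{JKO98}
\begin{equation}\label{WGF}
\partial_t\rho=\nabla\cdot\Big(\rho\nabla\frac{\delta F}{\delta\rho}\Big)=\Delta\rho+\nabla\cdot(\rho\nabla U)=:\cL\rho\,.\tag{WGF}
\end{equation}
It moves mass with velocity $\nabla\psi$, where $\psi=-\ln(\rho/\rho_*)$. Freezing the velocity during each time step gives the forward-Euler scheme, also called Wasserstein gradient descent:
\begin{equation}\label{FE}
\rho_{k+1}=(\Id+h_k\nabla\psi_k)_\sharp\rho_k\,,\qquad t_{k+1}=t_k+h_k\,,\quad t_0=0\,.\tag{FE}
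\end{equation}

Xu and Li~\cite{XL24,XL25} showed that \eqref{FE} can be wrong however small the $h_k$ are. The pushforward map may fold, and each step uses up two derivatives, so an iterate can cease to have a Wasserstein gradient. They identify this loss of regularity as the cause of the failure. This leaves a basic question: is the scheme right as long as no regularity is lost?

We show that it is not, and that regularity places no restriction at all on the limit. On the torus, for a generic smooth $\rho_0$, \emph{every continuous curve of probability measures starting at $\rho_0$ is a limit of solutions of \eqref{FE} with this same datum and with step sizes tending to zero} (Theorem~\ref{thm:main}). Every iterate is smooth and positive and every map is an optimal diffeomorphism, so each step follows the true Wasserstein gradient. For instance, with $h_k\to0$ and $\sum h_k=\infty$, the iterates can converge to a Dirac mass at the least likely point of $\rho_*$. The usual safeguard $h_k\Lip(\nabla\psi_k)\le\kappa$ limits the error to $O(\kappa)$, but for no $\kappa>0$ does it remove the error (Theorem~\ref{thm:threshold}).

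The mechanism is a quadratic term. A step with displacement $u$ changes $\rho$ by $h\cL\rho$ plus the double divergence of a stress of size $\rho\,u\otimes u/2$. If $\rho$ oscillates at wavelength $\sqrt h$, the two terms are comparable. We steer the stress in three stages. First, exact orbits of \eqref{FE} shadow the true flow, which lets us erase oscillations. Second, a cascade from high to low frequencies turns an arbitrarily small perturbation of the datum into any prescribed small stress. Third, this small control launches large period-two oscillations, which produce stresses of any size.

In contrast, the implicit scheme of~\cite{JKO98} converges along arbitrary partitions of vanishing mesh~\cite{AGS08}. Explicit schemes converge for dissipative vector fields under a bound on the velocities~\cite{CSS23}; see also~\cite{TCT26} for the KL divergence. Spurious period-two solutions of time discretizations are classical~\cite{S89}. Our result is an $h$-principle in the spirit of Nash~\cite{N54} and De Lellis--Sz\'ekelyhidi~\cite{DS13}, and we use Nash's rank-one decomposition. The cascade adapts an idea developed for the Navier--Stokes equations by Coiculescu--Palasek~\cite{CP25} and Cheskidov--Dai--Palasek~\cite{CDP25}. Here the equation is linear and well posed, and all the flexibility comes from the discretization. We also borrow high-order approximate solutions from Strang~\cite{S64}, and the use of closed reachable sets from control theory~\cite{AS05}.

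The step sizes vary with $k$, as is allowed in~\cite[Example 2]{XL24}, and they depend on the curve. We do not determine the limits for constant steps, or on $\R^d$. On $\R^d$ the statement would have to change, since for a standard Gaussian target each step multiplies the mean by exactly $1-h_k$.

Section~\ref{sec:prelim} fixes notation and studies a single step. Section~\ref{sec:results} deduces the two theorems from one proposition, which is proved in Section~\ref{sec:construction}.

\section{Basics and notations}\label{sec:prelim}

\subsection{Basic notations}
Let $\T^d=(\R/2\pi\mathbb Z)^d$ with $d\ge1$, and fix $U\in C^\infty(\T^d)$ with $\int e^{-U}=1$. Let $\cP$ be the compact space of probability measures with the metric $W_2$. Let $\cD$ be the set of smooth positive probability densities with the $C^\infty$ topology, a Baire space. We call $\psi=-\ln\rho-U$ the \emph{potential} of $\rho$.

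A step $h>0$ is \emph{regular} for $\rho\in\cD$ if $I+h\nabla^2\psi\succ0$ everywhere. Then $T=\Id+h\nabla\psi$ is the gradient of a uniformly convex function. So it is a diffeomorphism of $\T^d$, and it is the optimal map~\cite{C99} from $\rho$ to
\[
E_h\rho:=T_\sharp\rho\in\cD\,.
\]
The \emph{distortion} of the step is $h\Lip(\nabla\psi)$. A \emph{regular orbit} is a finite or infinite solution of \eqref{FE} in $\cD$ all of whose steps are regular. Regularity is an open condition, and $E_h\rho$ is continuous in $(h,\rho)$.

Write $S_t=e^{t\cL}$, $H_t=e^{t\Delta}$ and $\dd B=\sum_{i,j}\partial_i\partial_jB_{ij}$. By the maximum principle, $S_t$ preserves upper and lower bounds on $\rho/\rho_*$. For a signed measure $f$ of mass zero, set
\[
\|f\|_*=\sup\Big\{\int\varphi\,\rd f:\ \int|\nabla^2\varphi|\le1\Big\}=\min\big\{\|B\|_\infty:\ f=\dd B\big\}\,.
\]
Here $B$ ranges over symmetric matrix fields, $|\cdot|$ is the Frobenius norm, and the equality follows from the Hahn--Banach theorem. This norm is weakly lower semicontinuous. Probability measures that are close in $\|\cdot\|_*$ are uniformly close in $W_2$.

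For $0<t\le2$ and each $j$ we have
\begin{align}
\|\cL g\|_*&\le C\|g\|_\infty\,,\label{e:L}\\
\|(S_t-H_t)f\|&\le C\sqrt t\,\|f\|\quad\text{for }\|\cdot\|=\|\cdot\|_*\text{ or }\|\cdot\|_{C^j}\,,\label{e:SH}\\
\|S_tf\|_{C^j}+\|H_tf\|_{C^j}&\le Ct^{-1-j/2}\|f\|_*\,.\label{e:smooth}
\end{align}
The first follows from the Poincar\'e inequality $\|\nabla\varphi\|_{L^1}\le C\|\nabla^2\varphi\|_{L^1}$. For the second, $H_t$ contracts each norm and $\|H_t\nabla\cdot(f\nabla U)\|\le Ct^{-1/2}\|f\|$, so one can iterate Duhamel's formula. For $\|\cdot\|_*$ the last bound is dual to $\|\nabla^2(\nabla U\cdot\nabla H_t\varphi)\|_{L^1}\le Ct^{-1/2}\|\nabla^2\varphi\|_{L^1}$. The third is the standard kernel estimate $\int|\nabla_x^j\nabla_y^2p_t(x,y)|\,\rd y\le Ct^{-1-j/2}$.

\subsection{A single forward-Euler step}
Let $u=h\nabla\psi$, so that $-\nabla\cdot(\rho u)=h\cL\rho$. Taylor's formula in $\int\varphi(x+u)\rho\,\rd x$ gives, for a regular step,
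\begin{equation}\label{e:stress}
E_h\rho=\rho+h\cL\rho+\dd Q\,,\qquad Q=\int_0^1(1-s)\,(\Id+su)_\sharp(\rho\,u\otimes u)\,\rd s\,.
\end{equation}
We call $Q$ the \emph{stress} of the step.

A step loses two derivatives, so its inverse should gain two. The relation $E_h\rho=\sigma$ is the Monge--Amp\`ere equation
\begin{equation}\label{e:MA}
G_h(\psi,\sigma):=\ln\big(\sigma(T)\det DT\big)+\psi+U=0\,,\qquad T=\Id+h\nabla\psi\,.
\end{equation}
By the Piola identity, the derivative of $G_h$ in $\psi$ is
\begin{equation}\label{e:lin}
w\mapsto w+\frac hp\,\nabla\cdot\big(p\,(DT)^{-1}\nabla w\big)\,,\qquad p=\sigma(T)\det DT\,.
\end{equation}
At a solution $p=\rho$. We call the step \emph{resonant} if this elliptic operator then has a nontrivial kernel. Nonresonance is an open condition.

\begin{lemma}\label{lem:open}
For fixed $\rho\in\cD$, a compact interval of regular steps contains only finitely many resonant ones. If $h$ is regular and nonresonant, and $r\ge0$, then the image under $E_h$ of any $C^{r+2,1/2}$-neighborhood of $\rho$ in $\cD$ contains a $C^{r,1/2}$-neighborhood of $E_h\rho$ in $\cD$.
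\end{lemma}

\begin{proof}
The matrix $h(DT)^{-1}=(h^{-1}I+\nabla^2\psi)^{-1}$ is strictly increasing in $h$. By the min-max principle, so is each nonzero eigenvalue of $-\rho^{-1}\nabla\cdot(\rho h(DT)^{-1}\nabla)$. Each therefore equals $1$ at most once. Only finitely many are at most $1$ at the left end of the interval, which proves the first claim.

Let $\sigma=E_h\rho$. By Schauder theory and the inverse function theorem, $\Phi=G_h(\cdot,\sigma)$ is a local diffeomorphism from $C^{r+2,1/2}$ to $C^{r,1/2}$ near $\psi$. For $\sigma'=\sigma e^g\in\cD$, equation \eqref{e:MA} reads
\[
\psi'=\Phi^{-1}\big(-g\circ(\Id+h\nabla\psi')\big)\,.
\]
Fix a small closed ball around $\psi$. If $\|g\|_{C^{r,1/2}}$ is small, the right side maps the ball into itself. It is continuous and compact because $g$ is smooth, so it has a fixed point. The fixed point is smooth by elliptic regularity. The density $e^{-\psi'-U}$ has mass one because it is pushed to $\sigma'$.
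\end{proof}

\section{Counter-examples without loss of regularity}\label{sec:results}

All the counter-examples come from the following statement.

\begin{proposition}\label{prop:main}
There are a residual set $\cG\subset\cD$ and numbers $\delta(M,\kappa)>0$ with the following property. Let $(\sigma_t)_{t\ge0}$ be a smooth curve in $\cD$ with $\sigma_0\in\cG$, and let $\kappa$ be a positive rational or $\infty$. If $\kappa<\infty$, assume that for some $M$ and all $t$
\begin{equation}\label{e:small}
M^{-1}<\sigma_t<M\,,\qquad\|\partial_t\sigma_t-\cL\sigma_t\|_*<\delta(M,\kappa)\,.
\end{equation}
Then for every continuous $\epsilon:[0,\infty)\to(0,\infty)$ there is a regular orbit with $\rho_0=\sigma_0$, $t_k\to\infty$ and all distortions less than $\kappa$, such that $h_k<\epsilon(t_k)$ and $W_2(\rho_k,\sigma_{t_k})<\epsilon(t_k)$ for all $k$.
\end{proposition}

\begin{theorem}\label{thm:main}
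Let $\rho_0$ belong to the residual set $\cG$. For every continuous curve $\mu:[0,\infty)\to\cP$ with $\mu_0=\rho_0$ and every continuous $\epsilon:[0,\infty)\to(0,\infty)$, there are step sizes with $\sum h_k=\infty$ for which every step of \eqref{FE} is regular and
\[
h_k<\epsilon(t_k)\,,\qquad W_2(\rho_k,\mu_{t_k})<\epsilon(t_k)\qquad\text{for all }k\,.
\]
In particular, every $\nu\in\cP$ is the limit of a regular orbit from $\rho_0$ with $h_k\to0$ and $\sum h_k=\infty$.
\end{theorem}

\begin{proof}
Take a locally finite cover of $[0,\infty)$ by relatively open intervals, on each of which $\mu_t$ is within $\epsilon(t)/2$ of a fixed $\nu_i\in\cD$. Arrange that $0$ lies only in the first interval and that $\nu_0=\rho_0$. Put $\sigma_t=\sum\chi_i(t)\nu_i$ for a subordinate smooth partition of unity. By convexity of $W_2^2$ we have $W_2(\sigma_t,\mu_t)\le\epsilon(t)/2$. Apply Proposition~\ref{prop:main} with $\kappa=\infty$ and $\epsilon/2$. For the last claim take $\mu_t\to\nu$ and $\epsilon(t)\to0$.
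\end{proof}

Some data must be excluded, since $\rho_*$ is fixed by every step. The next result says how much control on the distortion restores convergence.

\begin{theorem}\label{thm:threshold}
\textup{(a)} Every regular orbit with steps at most $h\le1$ and distortions at most $\kappa$ satisfies, for all $n$ and all smooth $\varphi$,
\[
\Big|\int\varphi\,(\rho_n-S_{t_n}\rho_0)\,\rd x\Big|\le C(d,U)\,(\kappa+h)\,\|\varphi\|_{C^4}\,.
\]
\textup{(b)} Let $\rho_0\in\cG$ and $\kappa>0$. If $\nu\in\cD$ and $\|\nu-\rho_*\|_\infty$ is small enough, then the curve $\mu_t=S_t\rho_0+(1-e^{-t})(\nu-\rho_*)$ can be followed as in Theorem~\ref{thm:main} with all distortions less than $\kappa$. In particular the iterates can converge to $\nu\ne\rho_*$.
\end{theorem}

\begin{proof}
(a) Integration by parts gives
\[
I_k:=\int|\nabla\psi_k|^2\rho_k=\int(\Delta\psi_k-\nabla U\cdot\nabla\psi_k)\rho_k\le\frac{d\kappa}{h_k}+\frac{I_k}2+\frac{\|\nabla U\|_\infty^2}2\,.
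\]
Hence $\int|Q_k|\le h_k^2I_k/2\le Ch_k(\kappa+h)$. Put $\varphi_k=S^*_{t_n-t_{k+1}}\varphi$. The spectral gap and parabolic regularity give $\|\nabla\varphi_k\|_{C^3}\le Ce^{-c(t_n-t_{k+1})}\|\varphi\|_{C^4}$. By \eqref{e:stress},
\[
\Big|\int\varphi_k(\rho_{k+1}-S_{h_k}\rho_k)\Big|\le Ch_k(\kappa+h)e^{-c(t_n-t_{k+1})}\|\varphi\|_{C^4}\,.
\]
These integrals telescope when summed over $k<n$.

(b) We may take $\kappa$ rational. For $\nu$ near $\rho_*$ the curve has uniform positive upper and lower bounds, and $\|\partial_t\mu_t-\cL\mu_t\|_*\le C\|\nu-\rho_*\|_\infty$ by \eqref{e:L}. So \eqref{e:small} holds.
\end{proof}

\section{Construction of the counter-examples}\label{sec:construction}

\subsection{Forward Euler shadows the true flow}
The scheme is unstable, but the instability can be absorbed by a small change of the datum.

\begin{lemma}\label{lem:shadow}
Let $\rho\in\cD$, $\tau,\eps>0$ and $r\ge2$. There is a regular orbit $\rho_0,\dots,\rho_n$ with steps and distortions less than $\eps$, such that $\tau\le t_n<\tau+\eps$ and $\|\rho_k-S_{t_k}\rho\|_{C^r}<\eps$ for $0\le k\le n$.
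\end{lemma}

\begin{proof}
\emph{An approximate orbit.} Let $a-1$ bound the Hessians of the potentials of $S_t\rho$ for $t\le\tau+1$. For small $h$ take the slowly decreasing steps $h_k=he^{-5at_k}$. Let $n=O(1/h)$ be the first index with $t_n\ge\tau$. Put $N=n+\ell$ and $m=2\ell+7$, where $\ell=\ell(d,r)$ is specified below.

We choose $\bar\rho(t)=S_t\rho+\sum_{j=1}^mh^j\sigma^j(t)$, with $\sigma^j$ smooth and of mean zero, so that
\[
\bar\rho(t+he^{-5at})-E_{he^{-5at}}\bar\rho(t)=O(h^{m+2})
\]
in every $C^i$, uniformly for $t\le\tau+1$. This is possible because the left side is smooth in $h$ and is $O(h^2)$. By \eqref{e:stress}, its coefficient of $h^{j+1}$ is $e^{-5at}(\partial_t-\cL)\sigma^j$ plus a mean-zero expression in the earlier terms. So we solve successively for $\sigma^j$, with $\sigma^j(0)=0$.

Let $\bar\rho_k=\bar\rho(t_k)$, with potential $\bar\psi_k$ and map $\bar T_k=\Id+h_k\nabla\bar\psi_k$. We look for a zero of
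\[
\Psi(w)_k=G_{h_k}\big(\bar\psi_k+w_k,\ \bar\rho_{k+1}e^{-w_{k+1}}\big)\,,\qquad0\le k<n\,.
\]
This is a map from $(C^{r+2,1/2})^{n+1}$ to $(C^{r,1/2})^n$, with maximum norms, and no initial condition is imposed. We have $\Psi(0)=O(h^m)$. The derivative $D\Psi$ is Lipschitz on the unit ball, uniformly for small $h$, because $w_{k+1}$ enters the composition with two derivatives to spare.

\emph{The linearization.} Let $X_k=\bar T_{k-1}\circ\dots\circ\bar T_0$ and $\mu_k=(X_k)_\sharp\rho$. By the discrete Gronwall inequality, $X_k$ and $X_k^{-1}$ are bounded in every $C^i$. Let $p_k=\bar\rho_{k+1}(\bar T_k)\det D\bar T_k=\bar\rho_k+O(h^m)$. Since $(\mu_{k+1}/\bar\rho_{k+1})\circ\bar T_k=\mu_k/p_k$, summing logarithms along $X_k$ gives $\ln(\mu_k/p_k)=O(h^{m-1})$ in every $C^i$. By \eqref{e:lin}, $D\Psi(0)=\cA+O(h^m)$, where
\[
(\cA w)_k=w_k+\frac{h_k}{\mu_k}\nabla\cdot\big(\mu_k(D\bar T_k)^{-1}\nabla w_k\big)-w_{k+1}\circ\bar T_k\,.
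\]
With hats denoting composition with $X_k$, the equation $\cA w=f$ becomes
\begin{equation}\label{e:hat}
(1-B_k)\hat w_k-\hat w_{k+1}=\hat f_k\,.
\end{equation}
Here $B_k$ is the nonnegative self-adjoint operator on $L^2(\rho)$ with quadratic form
\[
b_k(z)=h_k\int\big\langle D\bar T_k(X_k)^{-1}\xi_k,\xi_k\big\rangle\rho\,,\qquad\xi_k=(DX_k)^{-\mathsf T}\nabla z\,.
\]
Since $\xi_{k+1}=D\bar T_k(X_k)^{-1}\xi_k$, for small $h$ we have
\[
b_{k+1}\le e^{-5ah_k}(1+ah_k)(1-ah_k)^{-3}\,b_k\le b_k\,.
\]

\emph{A right inverse of polynomial size.} Let $z_0,\dots,z_{N-1}$ be smooth and $z_{-1}=z_N=0$. Put $g_k=(1-B_k)z_k-z_{k-1}$ for $0\le k\le N$. In $L^2(\rho)$, set $Z=\max\|z_k\|$, $\Gamma=\max\|g_k\|$ and $q_k=\langle z_k+z_{k-1},z_k\rangle$. For $1\le k\le N$, the inequalities $0\le b_k\le b_{k-1}$ give
\[
0\le b_k(z_k+z_{k-1})\le\langle B_kz_k,z_k+2z_{k-1}\rangle+\langle B_{k-1}z_{k-1},z_{k-1}\rangle\le q_k-q_{k-1}+4\Gamma Z\,.
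\]
The last step substitutes $B_kz_k=z_k-z_{k-1}-g_k$. As $q_N=0$, we get $q_k\le4N\Gamma Z$. Moreover
\[
\|z_k\|^2-\|z_{k-1}\|^2=2q_k-\|z_k+z_{k-1}\|^2\le8N\Gamma Z\,.
\]
Summing gives $Z\le8N^2\Gamma$.

The map $z\mapsto g$ is the adjoint of the left side of \eqref{e:hat} for $0\le k<N$. Extend $f$ by zero to these indices. The Riesz representation theorem now gives a distributional solution $\hat w_0,\dots,\hat w_N$, linear in $f$, with $\max\|\hat w_k\|\le8N^3\max\|\hat f_k\|$.

The operators $B_k/h$ are uniformly elliptic with uniformly smooth coefficients. We bootstrap $B_k\hat w_k=\hat w_k-\hat w_{k+1}-\hat f_k$ with $L^p$ estimates and then Schauder estimates. Each round costs a factor $C/h$ and the last remaining index. After $\ell=\ell(d,r)$ rounds we reach $C^{r+2,1/2}$ for all $k\le n$. Thus $\cA$ has a right inverse $R$ of norm $O(h^{-\ell-3})$.

\emph{Conclusion.} On the ball $\|f\|\le2\|\Psi(0)\|$, the map $f\mapsto f-\Psi(Rf)$ has derivative $(\cA-D\Psi(Rf))R=O(h^{m-2\ell-6})=O(h)$. It is a contraction of that ball, so $\Psi(w)=0$ for some $w=O(h)$. The densities $\bar\rho_ke^{-w_k}$ solve \eqref{FE}, and we divide them by their common mass $1+O(h)$. Schauder estimates in \eqref{e:MA} gain two derivatives at each backward step, so the first density lies in $C^{r+2n}$. The $n$ steps are continuous from $C^{r+2n}$ to $C^r$. Replacing the first density by a sufficiently close element of $\cD$ finishes the proof.
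\end{proof}

\subsection{The reachable set}
Until Section~\ref{sec:generic}, fix open sets $O\subset\cD$ and $\cT\subset\R\times\cP$, and numbers $\eta>0$ and $\kappa\in(0,\infty]$. A regular orbit \emph{obeys} $(\cT,\eta,\kappa)$ if all $(t_k,\rho_k)$ lie in $\cT$, all steps are less than $\eta$, and all distortions are less than $\kappa$. Define:
\begin{itemize}
\item $\cR$, the set of endpoints $(t_n,\rho_n)$, $n\ge0$, of such orbits with $\rho_0\in O$;
\item $\cR^\circ$, the set of $(t,\rho)$ such that $(t,\rho')\in\cR$ for all $\rho'\in\cD$ that are close enough to $\rho$ in $C^{0,1/2}$;
\item $\cC$, the closure of $\cR$ in $\cT$, for the weak topology of $\R\times\cP$.
\end{itemize}

\begin{lemma}\label{lem:reach}
Let $(t,\mu)\in\cC$.
\begin{enumerate}
\item[(i)] If $(t+s,S_s\mu)\in\cT$ for $0\le s\le\tau$, then $(t+\tau,S_\tau\mu)\in\cC$.
\item[(ii)] If $\mu\in\cD$, then $(t,\mu)$ is a limit of points of $\cR^\circ$ in $\R\times C^\infty$.
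\item[(iii)] If $\mu\in\cD$, the step $h<\eta$ is regular with distortion less than $\kappa$, and $(t+h,E_h\mu)\in\cT$, then $(t+h,E_h\mu)\in\cC$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that $\cR^\circ$ is dense in $\cR$ for the smooth topology. Given an orbit, perturb its steps one after another to make them nonresonant. By Lemma~\ref{lem:open}, a $C^\infty$-neighborhood of the endpoint is then reached at the same time. It contains a $C^{2j,1/2}$-neighborhood for some $j$. Append $j$ very short nonresonant steps. By Lemma~\ref{lem:open} each lowers the index by two, so the new endpoint lies in $\cR^\circ$.

Let $\overline\cR$ be the closure of $\cR$ in $\R\times\cD$. In the setting of (i), with $\tau>0$, take $(t^i,\rho^i)\in\cR^\circ$ converging weakly to $(t,\mu)$. For large $i$ the flow from $(t^i,\rho^i)$ stays in $\cT$ for time $\tau$. For small $\eps$, the orbits of Lemma~\ref{lem:shadow} start at points of $\cR$ and obey the constraints. Hence $(t^i+\tau,S_\tau\rho^i)\in\overline\cR$. Since $S_\tau\rho^i\to S_\tau\mu$ in $C^\infty$, we get $(t+\tau,S_\tau\mu)\in\overline\cR$. This proves (i), and letting $\tau\to0$ proves (ii). Part (iii) follows from (ii) by continuity.
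\end{proof}

So within $\cC$ we may mix Euler steps with the exact flow, and weak approximation is enough. Each move below lasts a time $O(\tau)$ and stays within $O(\tau)$ of its starting point in $\|\cdot\|_*$, where $\tau$ is a scale that is sent to zero last. For small $\tau$ the constraints $\cT$ and $\eta$ therefore hold automatically, uniformly near compact subsets of $\cT$. We do not repeat this.

\subsection{Small errors from a cascade}

\begin{lemma}\label{lem:cascade}
Given $M\ge1$ and $\kappa$, there are arbitrarily small $\delta_0>0$ with the following property. Let $0<\eps\le1$, let $\|f\|_*\le\delta_0\eps^2$, and let $\sigma\in\cD$ satisfy
\[
M^{-1}\le\sigma\le M\,,\qquad\|\sigma\|_{C^j}\le M\eps^{-j}\quad(j=1,2)\,.
\]
Then every $C^{0,1/2}$-neighborhood of $\sigma$ in $\cD$ contains a density that is carried to some $\mu\in\cD$ with
\[
\|\mu-S_{\eps^2}(\sigma+f)\|_*\le\delta_0\eps^2/8
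\]
by finitely many exact flows and regular steps of distortion less than $\kappa$, of total duration $\eps^2$. All intermediate states are within $C\eps^2$ of $\sigma$ in $\|\cdot\|_*$.
\end{lemma}

\begin{proof}
Constants depend only on $M$, $U$ and $d$.

\emph{Parameters.} Let $\Lambda$ be large and $r_0=1/(4d)$. For $q\ge0$ set
\[
\lambda_q=\Lambda^{(5/4)^q}\,,\qquad K_q=\lceil\lambda_q/\eps\rceil\,,\qquad\alpha_q=\eps^2\lambda_q^{-11/5}\,,
\]
and take $\delta_0=r_0\lambda_1^{-11/5}$. Then $f=\alpha_1\dd B$ with $|B|\le r_0$. Waves of frequency $K_q$ will create a stress of size $\alpha_q$, which in turn creates the waves of frequency $K_{q-1}$.

Let $\Omega$ consist of the vectors $\mathbf e_i$ and $\mathbf e_i\pm\mathbf e_j$ with $i<j$. A symmetric matrix $R$ with $|R-I|\le r_0$ decomposes as
\[
R=\sum_{\omega\in\Omega}\Gamma_\omega(R)^2\,\omega\otimes\omega\,,\qquad\Gamma_{\mathbf e_i\pm\mathbf e_j}^2=\frac1{4d}\pm\frac{R_{ij}}2\,,\quad\Gamma_{\mathbf e_i}^2=R_{ii}-\frac{d-1}{2d}\,,
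\]
with smooth positive $\Gamma_\omega$. Put $Z_0=H_{K_0^{-2}}B$ and, for $q\ge1$,
\[
\gamma_{q,\omega}=\sigma^{1/2}\,\Gamma_\omega(I+Z_{q-1})\,,\qquad Z_q=c\sum_\omega\frac{e^{|\omega|^2}}{|\omega|^2}\,\gamma_{q,\omega}\cos(K_q\omega\cdot x)\,I\,.
\]
For a small constant $c>0$, induction gives $|Z_q|\le r_0$, $\Lip Z_q\le K_q$ and $\Lip\gamma_{q,\omega}\le CK_{q-1}$. Define
\[
f_q=\alpha_{q+1}H_{K_q^{-2}}\dd Z_q\,,\qquad h_q=\frac{2\alpha_q^{1/2}}{c\,\alpha_{q+1}K_q^3}\,.
\]
With $\lambda=\lambda_q$ and $q\ge1$, the parameters satisfy
\begin{equation}\label{e:sizes}
\begin{gathered}
\alpha_{q+1}K_q^2\asymp\lambda^{-3/4},\qquad\alpha_q^{1/2}K_q\asymp\lambda^{-1/10},\qquad K_{q-1}/K_q\asymp\lambda^{-1/5},\\
h_q\asymp\eps^2\lambda^{-27/20},\qquad h_qK_{q-1}^2\asymp\lambda^{1/4},\qquad\alpha_{q+1}=\lambda^{-11/20}\alpha_q\,.
\end{gathered}
\end{equation}
The operator $\nabla H_{K_q^{-2}}\Delta$ is a convolution at scale $1/K_q$. Freezing $\gamma_{q,\omega}$ at the point of evaluation gives
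\begin{equation}\label{e:gradf}
\nabla f_q=c\,\alpha_{q+1}K_q^3\big(V_q+O(\lambda^{-1/5})\big)\,,\qquad V_q=\sum_\omega\gamma_{q,\omega}\sin(K_q\omega\cdot x)\,\omega\,.
\end{equation}

We measure errors in the norm $\|g\|_K=\|g\|_*+\max_{j\le2}K^{-2-j}\|g\|_{C^j}$. For $t=K^{-2}$, estimates \eqref{e:SH} and \eqref{e:smooth} give
\begin{equation}\label{e:Knorm}
\begin{gathered}
\|S_tg\|_K\le C\|S_{t/2}g\|_*\,,\\
\|S_tg-H_tg'\|_K\le C\|H_{t/2}(g-g')\|_*+CK^{-1}\|g\|_*\,.
\end{gathered}
\end{equation}
For the second, write $S_t-H_t=S_{t/2}(S_{t/2}-H_{t/2})+(S_{t/2}-H_{t/2})H_{t/2}$. Also $\|f_q\|_{K_q}\le C\alpha_{q+1}$.

\emph{The trajectory.} By interpolation, $\|f_J\|_{C^{0,1/2}}\le C\lambda_J^{-3/4}K_J^{1/2}\to0$ as $J\to\infty$. So we may start from $\sigma+f_J$ with $J$ large. For $q=J,\dots,1$ in turn, take the Euler step $h_q$ and then run the exact flow for time $K_{q-1}^{-2}$. Let $s_q$ be the time elapsed before stage $q$, and let $s_0$ be the total. By \eqref{e:sizes}, $s_{q-1}\le C\eps^2\lambda_q^{-27/20}$. Write the state at time $s_q$ as
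\[
\varrho_q=\sigma_q+f_q+g_q\,,\qquad\sigma_q=S_{s_q}\sigma\,,\qquad e_q=\|g_q\|_{K_q}/\alpha_{q+1}\,,
\]
so that $e_J=0$. We claim that if $\Lambda$ is large and $e_q\le1$, then the step $h_q$ is regular, has distortion less than $\kappa$, and
\begin{equation}\label{e:rec}
e_{q-1}\le C_1\big(e_q+\lambda_q^{-1/10}\big)\,.
\end{equation}

\emph{One stage.} Write $K=K_q$, $K'=K_{q-1}$, $h=h_q$ and $\beta=e_q+\lambda^{-1/10}$. For $j\le2$ we have $\|\sigma_q\|_{C^j}\le C\eps^{-j}$ and $\|f_q+g_q\|_{C^j}\le C\lambda^{-3/4}K^j$. Also $|\sigma_q-\sigma|\le Cs_q\eps^{-2}\le C/\lambda$ and $\eps^{-1}\le K/\lambda$. Hence
\[
\varrho_q=\sigma+O(\lambda^{-3/4})\,,\qquad|\nabla^j\varrho_q|\le C\lambda^{-3/4}K^j\quad(j=1,2)\,.
\]
The terms $\nabla\sigma_q$ and $\nabla U$ are $O(\lambda^{-1/4}\alpha_{q+1}K^3)$. By \eqref{e:gradf}, the displacement $u=-h(\nabla\varrho_q/\varrho_q+\nabla U)$ therefore satisfies
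\[
u=-2\alpha_q^{1/2}\big(V_q/\sigma+O(\beta)\big)\,,\qquad|Du|\le C\alpha_q^{1/2}K\le C\lambda^{-1/10}\,.
\]
This gives regularity and the distortion bound. The change of variables formula in \eqref{e:stress} gives
\[
Q=\tfrac12\varrho_q\,u\otimes u+O(\alpha_q\lambda^{-1/10})=\alpha_q\big(I+Z_{q-1}+Y+O(\beta)\big)\,.
\]
Here $I+Z_{q-1}$ is the non-oscillating part of $2V_q\otimes V_q/\sigma$. The rest, $Y$, is a finite sum of terms $a(x)\cos(K\zeta\cdot x)$ with $\zeta\in\mathbb Z^d\setminus\{0\}$, $|a|\le C$ and $\Lip a\le CK'$. Put $t=K'^{-2}$. One integration by parts gives $|H_{t/2}Y|\le CK'/K$.

Since $\dd I=0$, identity \eqref{e:stress} yields
\begin{align*}
g_{q-1}={}&S_t(1+h\cL-S_h)\sigma_q+S_t(1+h\cL)(f_q+g_q)\\
&+\big[S_t\dd Q-\alpha_qH_t\dd(I+Z_{q-1})\big]\,.
\end{align*}
We apply \eqref{e:Knorm}, together with \eqref{e:L}--\eqref{e:smooth} and \eqref{e:sizes}. In $\|\cdot\|_{K'}$ the three terms are bounded, respectively, by
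\begin{gather*}
Ch^2\eps^{-2}\le C\lambda^{-1/2}\alpha_q\,,\qquad C(1+hK'^2)\alpha_{q+1}\le C\lambda^{-3/10}\alpha_q\,,\\
C(\beta+K'/K+1/K')\alpha_q\le C\beta\alpha_q\,.
\end{gather*}
This proves \eqref{e:rec}.

\emph{Conclusion.} By \eqref{e:rec}, every $e_q$ is at most $\sum_{p\ge1}C_1^p\lambda_p^{-1/10}$. This bound is independent of $J$ and tends to zero as $\Lambda\to\infty$, so the induction closes. Finally let $\mu=S_{\eps^2-s_0}\varrho_0$. We have $f_0=H_{2K_0^{-2}}f$ and $s_0+2K_0^{-2}\le C\eps^2/\Lambda$. For $s\asymp\eps^2$, estimates \eqref{e:L} and \eqref{e:smooth} give $\|\partial_sS_sf\|_*\le C\eps^{-2}\|f\|_*$. Together with \eqref{e:SH} this gives
\[
\|\mu-S_{\eps^2}(\sigma+f)\|_*\le C(e_0+\Lambda^{-1})\alpha_1\le\delta_0\eps^2/8
\]
for large $\Lambda$. All states are uniformly bounded. By \eqref{e:L} and \eqref{e:stress}, their total movement in $\|\cdot\|_*$ is at most $C\eps^2+C\sum\alpha_q\le C\eps^2$.
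\end{proof}

Since $\delta_0$ does not depend on $\eps$, each cascade can correct the error of the previous one.

\begin{proposition}\label{prop:small}
There is $\delta(M,\kappa)>0$, independent of $O$, $\cT$ and $\eta$, with the following property. If a smooth curve $(\sigma_t)_{a\le t\le b}$ in $\cD$ has its graph in $\cT$ and satisfies \eqref{e:small}, then $(a,\sigma_a)\in\cC$ implies $(b,\sigma_b)\in\cC$.
\end{proposition}

\begin{proof}
Take a small $\delta_0$ from Lemma~\ref{lem:cascade} for the bound $2M$, and put $\delta=\delta_0/8$. Divide $[a,b]$ into equal intervals of small length $2\eps^2$. We show by induction that at each grid time $t$ there is $(t,\mu)\in\cC$ with $\|\mu-\sigma_t\|_*\le\delta_0\eps^2/4$. Letting $\eps\to0$ then proves the claim.

Given such a $\mu$, put $\rho=S_{\eps^2}\mu$, so that $(t+\eps^2,\rho)\in\cC$. By \eqref{e:smooth}, $\|\rho-S_{\eps^2}\sigma_t\|_{C^j}\le C\delta_0\eps^{-j}$. Hence $\rho$ strictly satisfies the bounds of Lemma~\ref{lem:cascade} with $2M$, provided $\delta_0$ is small in terms of $M$ and $\eps$ is small. Let $\nu=(1-\eps^2\cL)\sigma_{t+2\eps^2}$. Taylor expansion gives
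\[
S_{\eps^2}\nu=\sigma_{t+2\eps^2}+O(\eps^4)\,,\qquad\nu-S_{\eps^2}\sigma_t=2\eps^2(\partial_t\sigma_t-\cL\sigma_t)+O(\eps^4)\,.
\]
Thus $\|\nu-\rho\|_*\le2\delta\eps^2+(1+C\eps)\delta_0\eps^2/4+O(\eps^4)<\delta_0\eps^2$.

By Lemma~\ref{lem:reach}(ii), the same bounds hold at points $(t',\rho')\in\cR^\circ$ arbitrarily close to $(t+\eps^2,\rho)$. Apply Lemma~\ref{lem:cascade} to $\rho'$ with $f=\nu-\rho'$. Its trajectory can start in $\cR$, and then stays in $\cC$ by Lemma~\ref{lem:reach}. It ends at time $t'+\eps^2$ within $\delta_0\eps^2/8$ of $S_{\eps^2}\nu$. A weak limit point as $t'\to t+\eps^2$ completes the induction.
\end{proof}

In particular, nearby states can be hit exactly.

\begin{lemma}\label{lem:hop}
For every $M$ there is $\delta'=\delta'(M,\kappa)>0$ with the following property. Let $(t,\sigma)$ lie in a compact subset of $\cT$, with $\sigma\in\cD$ and $M^{-1}\le\sigma\le M$, and let $\tau$ be small. Suppose that $(t,\mu)\in\cC$, $\nu\in\cD$ and
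\[
\|\mu-\sigma\|_*\le\delta'\tau\,,\qquad\|\nu-S_\tau\sigma\|_*\le\delta'\tau\,,\qquad\|\nu-S_\tau\sigma\|_\infty\le\delta'\,.
\]
Then $(t+\tau,\nu)\in\cC$.
\end{lemma}

\begin{proof}
Run the exact flow for time $\tau/2$. Then follow $\rho_s=S_s\mu+(2s/\tau-1)g$ for $\tau/2\le s\le\tau$, where $g=\nu-S_\tau\mu$. By \eqref{e:SH} and \eqref{e:smooth}, $\|g\|_*\le C\delta'\tau$ and $\|g\|_\infty+\|\rho_s-S_s\sigma\|_\infty\le C\delta'$. So $\rho_s$ has positive upper and lower bounds in terms of $M$, and $\|\partial_s\rho_s-\cL\rho_s\|_*\le C\delta'$ by \eqref{e:L}. Proposition~\ref{prop:small} applies.
\end{proof}

\subsection{Large errors from period-two oscillations}
In this subsection $\kappa=\infty$. By the \emph{cell scheme} we mean \eqref{FE} on $\T$ with constant $U$, acting on positive functions of average one.

\begin{lemma}\label{lem:two}
For $\tau\in(0,2)$ there are profiles $P^\pm_\tau(y)$, smooth in $(\tau,y)$, that are exchanged by regular steps of size $\tau$ of the cell scheme. The two stresses have the same average $\bar q(\tau)$, and $\bar q(\tau)\to\pi^2/2$ as $\tau\to0$.
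\end{lemma}

\begin{proof}
We first work on the line with step $1$. Let $X(m)$ be the position as a function of the mass coordinate. Then $\rho=1/X'$, and the velocity is $-\partial_m\rho$. For $p>0$ solve
\[
a''=-\frac{2a}{1-a^2}\,,\qquad a(0)=0\,,\quad a'(0)=p\,.
\]
The first integral $a'^2/2-\ln(1-a^2)=p^2/2$ shows that $a$ is periodic and $|a|<1$. If $X'=1/(1+a)$, then $(X-a')'=1/(1-a)$. So the density $1+a$ is sent regularly to $1-a$, and the next step returns to $X$.

Put $a'=pz$ and $Y=p^2(1-z^2)/2$. Then $1-a^2=e^{-Y}$ and $\rd m=pe^{-Y}|\rd z|/(2\sqrt{1-e^{-Y}})$. Since $\oint a''\,\rd m=0$, the spatial period is
\[
\ell(p)=\oint\frac{\rd m}{1-a^2}=\int_{-1}^1\frac{p\,\rd z}{\sqrt{1-e^{-Y}}}=\int_{-1}^1\Big(\frac{2Y}{1-e^{-Y}}\Big)^{1/2}\frac{\rd z}{\sqrt{1-z^2}}\,.
\]
Hence $\ell'>0$, $\ell(0+)=\pi\sqrt2$, and $\ell(p)/p\to2$ as $p\to\infty$. Rescaling to period $2\pi$ gives the step $\tau=(2\pi/\ell)^2$, and $p\mapsto\tau$ is a diffeomorphism onto $(0,2)$. By \eqref{e:stress}, $\bar q$ is half the mass average of the squared displacement $(2\pi pz/\ell)^2$. As $p\to\infty$, the formula for $\rd m$ shows that the mass concentrates at $|z|=1$. This gives the limit.
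\end{proof}

A \emph{phase} is a smooth map $\theta:\T^d\to\T$ with $\nabla\theta\ne0$ everywhere. Oscillations along a phase will produce stresses proportional to
\[
A_\theta=\frac{\nabla\theta\otimes\nabla\theta}{|\nabla\theta|^4}\,.
\]

\begin{lemma}\label{lem:phases}
For continuous $b>0$, the field $bI$ is a uniform limit of finite sums $\sum c_iA_{\theta_i}$ with constants $c_i>0$.
\end{lemma}

\begin{proof}
Let $\phi\ge0$ be smooth on $\T^d$ and vanish only at $0$, to infinite order. Put
\[
\theta_\eps(x_1,x')=2\pi\int_0^{x_1}(\phi+\eps)(s,x')\,\rd s\Big/\int_0^{2\pi}(\phi+\eps)(s,x')\,\rd s\,.
\]
For $\eps>0$ this is a phase. As $\eps\to0$ it converges smoothly to $\theta_0$, whose gradient vanishes only at $0$, to infinite order. So $\operatorname{tr}A_{\theta_\eps}=|\nabla\theta_\eps|^{-2}$ stays bounded away from the origin, while its integral tends to infinity by Fatou's lemma.

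Sum $A_{\theta_\eps\circ R}$ over all signed permutation matrices $R$. The integral of the sum commutes with every $R$, so it is a multiple of $I$. After normalization we get positive semidefinite kernels with integral $I$ that concentrate at $0$. Their convolutions with $b$ tend to $bI$ uniformly. Riemann sums for these convolutions have the required form, because translates of phases are phases.
\end{proof}

The next lemma produces a large stress in a comparatively short time.

\begin{lemma}\label{lem:burst}
Fix $M$, a phase $\theta$, and $c,\gamma>0$. For every large $n$ there are a number $0<D\le\gamma n$ and a smooth field $A$ with $\|A-ncA_\theta\|_\infty\le\gamma n$ such that the following holds. Let $\mathcal K\subset\cT$ be a compact subset of $\R\times\cD$ on which $M^{-1}<\sigma<M$. Then for all large integers $K$ and all $(t,\sigma)\in\cC\cap\mathcal K$,
\[
\Big(t+DK^{-2},\ \sigma+K^{-2}\big(D\cL\sigma+\dd(\sigma A)\big)\Big)\in\cC\,.
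\]
\end{lemma}

\begin{proof}
\emph{Two-scale limits.} Let $g=|\nabla\theta|^2$. For smooth $\Phi(x,y)$ on $\T^d\times\T$, write $\Phi^K\approx\Phi$ if $K^{-j}\|\Phi^K-\Phi(\cdot,K\theta)\|_{C^j}\to0$ for every $j$. Equivalently, along every subsequence with $x_K\to x_0$ and $K\theta(x_K)\to y_0$,
\[
\Phi^K(x_K+z/K)\to\Phi(x_0,y_0+\xi\cdot z)\quad\text{in }C^\infty_{\rm loc}\,,\qquad\xi=\nabla\theta(x_0)\,.
\]
Suppose that $\rho^K\approx\sigma P$. Suppose also that for each $x$ the cell step $sg(x)$ is regular for $P(x,\cdot)$, with image $P'(x,\cdot)$ and stress $q(x,\cdot)$. Then the step $s/K^2$ is regular for $\rho^K$ when $K$ is large, and
\begin{equation}\label{e:twoscale}
E_{s/K^2}\rho^K\approx\sigma P'\,,\qquad K^2Q^K\approx\sigma qA_\theta\,.
\end{equation}
Indeed, in the variable $z$ the step size is $s$ and $U$ tends to a constant. The displacements are bounded, so the image and the stress depend locally and continuously on the density. The limiting density is $\sigma(x_0)P(x_0,y_0+\xi\cdot z)$. Its displacement is $\xi/|\xi|^2$ times that of the cell step $s|\xi|^2$, which proves \eqref{e:twoscale}. The same rescaling shows that
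\begin{equation}\label{e:twoheat}
\Phi^K\approx\Phi\quad\Longrightarrow\quad H_{s/K^2}\Phi^K\approx e^{sg\partial_y^2}\Phi\,.
\end{equation}
These arguments allow $\sigma$ to vary along a convergent sequence, so they are uniform on $\mathcal K$.

\emph{The profiles.} Put $n'=\lfloor2cn/\pi^2\rfloor$. By Lemma~\ref{lem:two}, we can fix $s>0$ so small that $sg<2$ and, for all large $n$,
\[
sn'\le\gamma n/2\,,\qquad\|(n'\bar q(sg)-nc)A_\theta\|_\infty\le\gamma n/2\,.
\]
Let $P(x,y)=P^+_{sg(x)}(y)$. We reach $P$ from an almost constant profile by one long step. For each $x$, consider the equation
\[
P(x,y+w_y)(1+w_{yy})=e^{-\beta w}\Big/\frac1{2\pi}\int_\T e^{-\beta w}\,\rd y\,,\qquad\int_\T w\,\rd y=0\,.
\]
At $\beta=0$ it is solved by taking for $y+w_y$ the increasing map with mean displacement zero that pushes $1$ to $P$. The linearization there is $v\mapsto(P(x,y+w_y)v_y)_y$, which is invertible on functions of mean zero. By the implicit function theorem there is a solution for small $\beta$, smooth in $(\beta,x,y)$. Take $\beta=1/(Lg(x))$ and call the right side $P^0$. The cell step $Lg(x)$ is regular and sends $P^0$ to $P$. Moreover $P^0\to1$ uniformly as $L\to\infty$.

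\emph{The trajectory.} Let $\chi_{yy}=P^0-1$, with $\chi$ of mean zero in $y$. Put
\[
\rho_0=S_{K^{-2}}\sigma+K^{-2}\Delta\big(\sigma\chi(x,K\theta)/g\big)\approx\sigma P^0\,.
\]
Fix $L$ so large that Lemma~\ref{lem:hop} applies for large $K$, with $\tau=K^{-2}$, $\mu=\sigma$ and $\nu=\rho_0$. This choice is independent of $n$ and $\mathcal K$. Then $(t+K^{-2},\rho_0)\in\cC$.

Take one step of size $L/K^2$ and then $n'$ steps of size $s/K^2$. By \eqref{e:twoscale} they are regular for large $K$, and after the first step the profiles alternate between $P^\pm_{sg}$. Summing \eqref{e:stress} gives
\[
\rho_{n'+1}=\sigma+K^{-2}\big(\cL a^K+\dd B^K\big)\,,
\]
where
\[
a^K=\int_0^1S_{r/K^2}\sigma\,\rd r+L\rho_0+s\sum_{k=1}^{n'}\rho_k\,,\qquad B^K=\frac{\sigma\chi(x,K\theta)}g\,I+K^2\sum_{k=0}^{n'}Q_k\,.
\]
Both have two-scale profiles bounded by $Cn$, with $C$ independent of $n$ and $\mathcal K$. The $y$-averages of these profiles are $(1+L+sn')\sigma$ and $\sigma A$, where
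\[
A=\big(\bar q^{\,0}+n'\bar q(sg)\big)A_\theta
\]
and $\bar q^{\,0}(x)$ is the average stress of the long cell step. Put $D=2+L+sn'+\sqrt n$. For large $n$, both $A$ and $D$ satisfy the stated bounds.

Now run the exact flow for time $\sqrt nK^{-2}$, and call the result $\mu$. The total elapsed time is $(D-1)K^{-2}$. Let $\sigma^\flat=\sigma+K^{-2}\big((D-1)\cL\sigma+\dd(\sigma A)\big)$. By \eqref{e:L}, \eqref{e:SH} and \eqref{e:twoheat},
\[
\|\mu-\sigma^\flat\|_*\le K^{-2}\big(Cn\,e^{-\sqrt n\min g}+o(1)\big)\qquad(K\to\infty)\,.
\]
For $n$ large and then $K$ large, this is at most $\delta'K^{-2}$. The desired endpoint $\sigma^\flat+K^{-2}\cL\sigma$ equals $S_{K^{-2}}\sigma^\flat+O(K^{-4})$. A second use of Lemma~\ref{lem:hop} reaches it.
\end{proof}

\begin{proposition}\label{prop:large}
Let $\kappa=\infty$. If a smooth curve $(\sigma_t)_{a\le t\le b}$ in $\cD$ has its graph in $\cT$, then $(a,\sigma_a)\in\cC$ implies $(b,\sigma_b)\in\cC$.
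\end{proposition}

\begin{proof}
Choose $M$ with $M^{-1}<\sigma_t<M$, and take $\delta'$ from Lemma~\ref{lem:hop}. By compactness it suffices to propagate membership in $\cC$ within a neighborhood of each time $t_*$.

At $t_*$, the function $\partial_t\sigma-\cL\sigma$ has mean zero, so it equals $\Delta\beta=\dd(\beta I)$ for a smooth $\beta$. After adding a constant, $\beta>0$. Apply Lemma~\ref{lem:phases} to $\beta/\sigma_{t_*}$. We get phases $\theta_1,\dots,\theta_m$ and constants $c_i>0$ such that, for $t$ near $t_*$,
\[
\Big\|\partial_t\sigma_t-\cL\sigma_t-\dd\Big(\sigma_t\sum_ic_iA_{\theta_i}\Big)\Big\|_*<\delta'/4\,.
\]
Fix $\gamma$ with $m\gamma<1/2$ and $mM\gamma<\delta'/8$, and then fix $n$ large. Starting from $(t,\sigma_t)\in\cC$, apply Lemma~\ref{lem:burst} to each $(\theta_i,c_i)$ in turn. The successive starting points are within $O(K^{-2})$ of the graph in $\R\times C^\infty$, so for large $K$ they lie in a fixed compact set. With $D=\sum D_i<n/2$, we reach
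\[
\tilde\sigma=\sigma_t+K^{-2}\Big(D\cL\sigma_t+\dd\Big(\sigma_t\sum_iA_i\Big)\Big)+O(K^{-4})
\]
at time $t+DK^{-2}$. Let $\tau=(n-D)K^{-2}$ and $\nu=\sigma_{t+nK^{-2}}$. Then $\|\nu-S_\tau\tilde\sigma\|_\infty=O(K^{-2})$ and
\[
\|\nu-S_\tau\tilde\sigma\|_*\le nK^{-2}\big(\delta'/4+mM\gamma\big)+O(K^{-4})\le\delta'\tau\,.
\]
By Lemma~\ref{lem:hop}, $(t+nK^{-2},\sigma_{t+nK^{-2}})\in\cC$. This holds for all large $K$, uniformly for $t$ near $t_*$. Iterate, let $K\to\infty$, and use that $\cC$ is closed in $\cT$.
\end{proof}

\subsection{The failure is generic}\label{sec:generic}
So far the datum could be perturbed inside $O$. A category argument now fixes it.

\begin{proof}[Proof for Proposition~\ref{prop:main}]
Fix countable bases of $\R\times\cP$ and $\R\times\cD$. A \emph{test} consists of a finite union $\cT$ of basic sets of $\R\times\cP$, a basic set $\mathcal V\subset\R\times\cD$, a rational $\eta>0$, and a rational or infinite $\kappa>0$. Let $Y$ be the set of data from which some finite regular orbit obeys $(\cT,\eta,\kappa)$ and ends in $\mathcal V$. This set is open, so $\partial Y$ is nowhere dense. There are countably many tests, so $\cG_0=\cD\setminus\bigcup\partial Y$ is residual.

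Call a smooth curve \emph{allowed} if $\kappa=\infty$ or if it satisfies \eqref{e:small}. Let $(\sigma_t)_{0\le t\le b}$ be allowed, with $\sigma_0\in\cG_0$. Let $\cT$ be any neighborhood of its graph, $\mathcal V$ any neighborhood of $(b,\sigma_b)$, and $\eta>0$. We claim that some orbit from $\sigma_0$ itself obeys $(\cT,\eta,\kappa)$ and ends in $\mathcal V$.

After shrinking, these data form a test. For every open $O\ni\sigma_0$ we have $(0,\sigma_0)\in\cC$. Hence $(b,\sigma_b)\in\cC$ by Proposition~\ref{prop:small} or~\ref{prop:large}, and $\cR$ meets $\mathcal V$ by Lemma~\ref{lem:reach}(ii). Thus $\sigma_0\in\overline Y$, and so $\sigma_0\in Y$, which proves the claim. By Lemma~\ref{lem:open}, the steps of this orbit can be perturbed to be rational and nonresonant.

Let $\cG$ be the set of data in $\cG_0$ whose iterates under every finite sequence of rational, regular, nonresonant steps also lie in $\cG_0$. By Lemma~\ref{lem:open}, each such sequence defines a continuous open map on an open subset of $\cD$. Preimages of meager sets under such maps are meager, so $\cG$ is residual.

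Now let $\sigma$ and $\epsilon$ be as in the proposition, extended as constants to negative times. We build the orbit by induction on $j\ge0$, starting from $(0,\sigma_0)$. Suppose it has reached, by rational nonresonant steps, a point $(t,\rho)$ that is sufficiently close to $(j,\sigma_j)$ in $\R\times\cD$. Then $\rho\in\cG_0$, and the curve
\[
s\mapsto\sigma_s+\frac{j+1-s}{j+1-t}(\rho-\sigma_t)\,,\qquad t\le s\le j+1\,,
\]
is allowed. Its graph lies in the open set $\cT=\{(s,\mu):s<j+2,\ W_2(\mu,\sigma_s)<\epsilon(s)\}$. Apply the claim, shifted in time, with $\eta=\min_{[0,j+2]}\epsilon$. It extends the orbit by rational nonresonant steps to a point as close as we wish to $(j+1,\sigma_{j+1})$. The resulting infinite orbit has all the stated properties.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS05} A.~Agrachev and A.~Sarychev. Navier--Stokes equations: controllability by means of low modes forcing. \emph{J. Math. Fluid Mech.}, 7:108--152, 2005.

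\bibitem{AGS08} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem{CSS23} G.~Cavagnari, G.~Savar\'e, and G.~E. Sodini. Dissipative probability vector fields and generation of evolution semigroups in Wasserstein spaces. \emph{Probab. Theory Related Fields}, 185:1087--1182, 2023.

\bibitem{CDP25} A.~Cheskidov, M.~Dai, and S.~Palasek. Instantaneous Type I blow-up and non-uniqueness of smooth solutions of the Navier--Stokes equations. arXiv:2511.09556, 2025.

\bibitem{CP25} M.~P. Coiculescu and S.~Palasek. Non-uniqueness of smooth solutions of the Navier--Stokes equations from critical data. arXiv:2503.14699, 2025.

\bibitem{C99} D.~Cordero-Erausquin. Sur le transport de mesures p\'eriodiques. \emph{C. R. Acad. Sci. Paris S\'er. I}, 329:199--202, 1999.

\bibitem{DS13} C.~De~Lellis and L.~Sz\'ekelyhidi, Jr. Dissipative continuous Euler flows. \emph{Invent. Math.}, 193:377--407, 2013.

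\bibitem{JKO98} R.~Jordan, D.~Kinderlehrer, and F.~Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.}, 29:1--17, 1998.

\bibitem{N54} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60:383--396, 1954.

\bibitem{S64} G.~Strang. Accurate partial difference methods II. Non-linear problems. \emph{Numer. Math.}, 6:37--46, 1964.

\bibitem{S89} A.~Stuart. Linear instability implies spurious periodic solutions. \emph{IMA J. Numer. Anal.}, 9:465--486, 1989.

\bibitem{TCT26} V.~C. Ta, T.~M.~H. Chu, and M.-N. Tran. On the convergence of Wasserstein gradient descent for sampling. arXiv:2602.03413, 2026.

\bibitem{XL24} Y.~Xu and Q.~Li. Forward-Euler time-discretization for Wasserstein gradient flows can be wrong. arXiv:2406.08209, 2024.

\bibitem{XL25} Y.~Xu and Q.~Li. Forward Euler for Wasserstein gradient flows: breakdown and regularization. arXiv:2509.13260, 2025.

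\end{thebibliography}

\end{document}
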